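\documentclass[runningheads]{llncs}

\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newcommand{\frog}{\textsc{FRoG}}
\newcommand{\qedef}{\hfill$\diamond$}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Winning Strategies in Sequential Routing Games Are PSPACE-Hard under Every Tie-Breaking Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sequential Routing Games under Every Tie-Breaking Rule}
\institute{}
\maketitle

\begin{abstract}
In a sequential routing game, $n$ agents cross a network of FIFO queues and choose their edges one at a time. Ismaili showed that deciding whether an agent can guarantee a given delay is PSPACE-complete when ties are broken by an order on agents. We prove PSPACE-hardness under every tie-breaking rule, even on acyclic networks with one sink. Under agent priorities and under edge priorities, hardness persists when all agents share one source and one sink. For these rules and every fixed $\varepsilon\in(0,1)$, the best guaranteed delay is PSPACE-hard to approximate within $n/2-n^{\varepsilon}$ on acyclic networks and within $n-n^{\varepsilon}$ on general digraphs, while factors $(n+1)/2$ and $n$ are achievable. On acyclic networks, the existence of a pure subgame perfect equilibrium is PSPACE-complete under agent priorities with a common sink, and under edge priorities when just one agent has a different sink.
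\end{abstract}

\section{Introduction}

A driver need not fix her whole route before she leaves. She can look at the traffic at each junction and only then pick a road. Sequential routing games \cite{CCCW17} describe this situation: edges are first-in-first-out (FIFO) queues, and agents choose them one by one in order to arrive early. Two computational questions arise. What arrival time can one agent guarantee against all the others? And does the game have a subgame perfect equilibrium (SPE)?

The model needs a rule for agents who join a queue at the same time. Ismaili \cite{Ism18} showed that both questions are PSPACE-complete when this rule is a fixed order on the agents. His reductions use many sources and sinks. They also rely on the order itself, which lets an agent start a chain of delays that overtakes her and changes the congestion she meets later.

When priority goes to incoming edges instead, as it does on roads, the known results are positive. A best response to fixed paths is computable in polynomial time \cite{Ism18,CCCW21}, and acyclic games with a common sink always have an SPE \cite{CCCW17,CCCW21}. One could therefore hope that hardness is an artifact of agent priorities or of multiple sinks. We show that it is neither.

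\textbf{Related Work.}
For \emph{paths chosen in advance}, best responses under FIFO with agent priorities are NP-hard in several models \cite{HMRT11,WHK14,Ism17}. In \cite{Ism17} they are also shown hard to approximate within $n^{1/7-\varepsilon}$, and the existence of a pure Nash equilibrium is shown $\Sigma_2^P$-complete. Edge priorities that override the order of arrival are studied in \cite{SSV18}.

For \emph{sequential routing games}, the closest work is \cite{Ism18}. Besides the two completeness results above, it shows that the best guaranteed delay is PSPACE-hard to approximate within $n^{1-\varepsilon}$, and within any polynomial in the number of vertices. It also shows that finding an SPE outcome is PSPACE-hard when agents move in turns. All of these assume agent priorities, and edge priorities are left for further study. The dynamic network congestion games of \cite{BMSS20} also have adaptive agents, but load-dependent costs replace the queues.

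Routing against an adversary is PSPACE-complete in models where he can block edges \cite{PY91} or delay connections \cite{DKRTW23}. Our adversaries can do neither directly: they must travel through the network and stand in the same queue as their victim. This is closer to pursuit games. Our formula gadget follows the spirit of the PSPACE-hardness proofs for cops and robber games \cite{FGHMVW11,FGL12}, where a threat to escape forces a cop to commit. Slowing an agent on many successive edges appears in the filter gadget of \cite{Ism17}. An indifferent agent who obstructs another one in an SPE appears in \cite[Ex.~1]{CCCW17}. Finally, our two smallest gadgets adapt the pursuer--evader examples of \cite{WHK14,Ism17}, and attaching such an example to a hard instance is the method of \cite{Ism17,Ism18}.

\textbf{Our contributions.}
We keep the model of \cite{Ism18}, with unit lengths, unit capacities and pure strategies. Its three standard rules are agent priorities with simultaneous moves (RO), agent priorities with moves in turns (RR), and edge priorities (RE). A game is \emph{symmetric} if all agents have the same source and the same sink.
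\begin{enumerate}[leftmargin=16mm]
\item[\bf Th. 1] Under every tie-breaking rule, deciding whether an agent can guarantee a given delay is PSPACE-hard, even in acyclic games with a common sink. A single reduction serves for all rules.
\item[\bf Th. 2] Under (RO), (RR) and (RE), the best guaranteed delay in symmetric games is PSPACE-hard to approximate within $n/2-n^\varepsilon$ on acyclic digraphs, and within $n-n^\varepsilon$ on general ones. Factors $(n+1)/2$ and $n$, respectively, are achievable in polynomial time.
\item[\bf Th. 3] Under the same three rules, deciding whether an agent meets a deadline in every SPE is PSPACE-complete for acyclic games with a common sink.
\item[\bf Th. 4] For acyclic games, SPE existence is PSPACE-complete under (RO) with a common sink, and under (RE) when all agents but one share a sink.
\end{enumerate}
The exceptional agent in the last result is needed, by the existence theorem of \cite{CCCW17,CCCW21}. We do not strengthen the results of \cite{Ism18} on factors that depend on the number of vertices, or on finding an SPE under (RR).

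\section{Preliminaries}

\begin{definition}[Sequential FIFO routing game, \frog\ \cite{Ism18}]
A \frog\ consists of a digraph $G=(V,E)$ with $E\subseteq V\times V$ (so loops are allowed) and agents $1,\ldots,n$. Agent $i$ has a source $s_i$ and a sink $s_i^\ast\neq s_i$ reachable from it. Every edge carries a queue.

At time $0$, each agent is at her source. At each time $\tau\geq1$, every non-empty queue releases its first agent, who is then at the head of that edge. An agent who is at her sink leaves the game. Any other agent who is at a vertex at time $\tau$ chooses an outgoing edge and \emph{enters} it at time $\tau$, joining the end of its queue. The \emph{delay} $C_i$ is the time at which agent $i$ reaches her sink, or $\infty$ if she never does.\qedef
\end{definition}

The events at one time form a \emph{round}. An agent who needs $1+w$ rounds to cross an edge \emph{waits} $w$ rounds. We use the following facts freely.
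\begin{itemize}
\item Agents leave an edge at distinct times, and nobody waits more than $n-1$ rounds on it.
\item Whoever enters an edge later than an agent also leaves it later, and does not change her crossing time.
\item As long as agents enter an edge at distinct times, nobody waits on it. This always holds if its tail has one incoming edge and is nobody's source.
\end{itemize}
Whenever a construction adds a path, its inner vertices are new.

\begin{definition}[Strategies, value and SPE]
A strategy $\sigma_i$ assigns an edge to every history at which agent $i$ has to choose. The \emph{value} of agent $i$ is
$$\val_i=\min_{\sigma_i}\max_{\bm\sigma_{-i}}C_i(\sigma_i,\bm\sigma_{-i}).$$
An SPE is a strategy profile that is a Nash equilibrium in the subgame of every history.\qedef
\end{definition}

\subsection{Tie-breaking and Information}

Agents observe all earlier rounds. A \emph{tie-breaking rule} orders the agents who enter the same edge at the same time; it may depend arbitrarily on the instance and on the play so far. The rule also says whether the choices within a round are simultaneous or made in turns. The standard rules are the following.
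\begin{enumerate}[leftmargin=11mm]
\item[(RO)] Choices are simultaneous, and lower indices queue first.
\item[(RR)] Agents choose and queue in the order of their indices, each seeing the earlier choices.
\item[(RE)] Choices are simultaneous. Each vertex ranks its incoming edges, and agents queue by the rank of the edge they come from. At time $0$, lower indices queue first.
\end{enumerate}

\subsection{Computational Problems}

\begin{itemize}[leftmargin=18mm]
\item[\textsc{Win}:] Given a \frog, an agent $i$ and $\theta\in\mathbb N$, is $\val_i\leq\theta$?
\item[\textsc{Worst}:] Given the same input, is $C_i\leq\theta$ in every SPE?
\item[\textsc{Exist}:] Does a given \frog\ have an SPE?
\end{itemize}
To approximate the value within $\rho$ is to output a number in $[\val_i,\rho\cdot\val_i]$.

All our reductions start from a formula $\varphi=Q_1x_1\ldots Q_mx_m\,\psi$, where $\psi$ is a disjunction of non-empty conjunctions of literals, called \emph{terms}. Deciding $\varphi$ is PSPACE-complete, by negating QSAT \cite{GJ79}. We assume that $m\geq2$ and that $\psi$ contains the terms $D_k=x_k\wedge\neg x_k$ for $1\leq k\leq m$; adding them changes nothing. The formula is true if and only if the existential player wins the usual game in which the variables are set in order.

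\section{Hardness of Winning Strategies}

We first treat arbitrary rules, and then symmetric games and approximation.

\begin{theorem}\label{th:every}
Under every tie-breaking rule, \textsc{Win} is PSPACE-hard for acyclic games with a common sink. Under every rule computable in polynomial time, in particular under (RE), it is PSPACE-complete.
\end{theorem}

We call the distinguished agent the \emph{runner}. In the gadget below she follows a road and must leave it through a gate. Each variable has a guard, who moves on a separate track and tries to meet her at that gate.

Vertices of the gadget have integer \emph{levels}. A \emph{link} $u\to v$ is a path whose number of edges is the level of $v$ minus the level of $u$.

\begin{definition}[Arena]
The arena of $\varphi$ has the following vertices, where $1\leq k\leq m$, $b\in\{0,1\}$, and $D$ ranges over the terms. Vertices $a_k^b$ and $g_k^b$ exist only for existential $x_k$.
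$$
\begin{array}{l|cccc|cccc|c}
 &\multicolumn{4}{c|}{\text{road}}&\multicolumn{4}{c|}{\text{track }k}&\text{gates}\\ \hline
\text{vertex }&\ o\ &\ r_k\ &a_k^b&r_{m+1}&\ u_k\ &c_k&c_k^b&d_k^b&g_k^b,\ g_D\\
\text{level}&0&8k&\ 8k{+}4\ &\ 8m{+}8\ &1&\ 8k{+}2\ &\ 8k{+}6\ &\ 8m{+}10\ &\ 8m{+}12
\end{array}
$$
Its links are:
\begin{itemize}
\item $o\to r_1$, and $r_{m+1}\to g_D$ for every term $D$;
\item $r_k\to r_{k+1}$ for universal $x_k$;
\item $r_k\to a_k^b\to r_{k+1}$, $a_k^b\to g_k^b$ and $c_k^b\to g_k^b$ for existential $x_k$;
\item $u_k\to c_k\to c_k^b\to d_k^b$ for every $k$;
\item $d_k^b\to g_D$ whenever $x_k=b$ falsifies a literal of $D$.\qedef
\end{itemize}
\end{definition}

Both $d_k^0$ and $d_k^1$ are linked to $g_{D_k}$. Inside the arena, we count time from the moment the runner is at $o$. The \emph{lag} of an agent at a vertex is the current time minus the level of that vertex. Lags never decrease along links.

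\begin{lemma}\label{lem:arena}
Consider a game that contains the arena, in which agents can get onto the road and the tracks only at $o,u_1,\ldots,u_m$. Suppose that the runner enters $o\to r_1$ strictly before any other agent does, and that each $u_k$ is visited by at most one agent with lag at most $0$. Then she reaches a gate with lag $0$. Moreover:
\begin{enumerate}
\item[(a)] If $\varphi$ is true, she can ensure that no other agent reaches her gate over an arena link with lag at most $0$.
\item[(b)] Let $\varphi$ be false, let $\lambda\in\{-1,0\}$, and let a guard be at each $u_k$ with lag $\lambda$. Then the guards can ensure that they reach distinct gates with lag $\lambda$, one of which is the runner's gate.
\end{enumerate}
These strategies depend only on earlier rounds.
\end{lemma}

\begin{proof}
Every other agent on the road has positive lag, so the runner never waits before her gate. For the same reason, neither does a guard in (b).

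(a) Say that track $k$ \emph{shows} $b$ if some agent enters $c_k\to c_k^b$ with lag at most $0$. A track shows at most one value, and what it shows is known after time $8k+2$. An agent can be at $c_k^b$ or $d_k^b$ with lag at most $0$ only if track $k$ shows $b$.

The runner builds an assignment, using a winning strategy of the existential player. She gives a universal $x_k$ the value shown by track $k$, or $0$ if there is none. For an existential $x_k$, she moves from $r_k$ to $a_k^b$, where $b$ is the value that the strategy prescribes. She is there at time $8k+4$. If track $k$ does not show $b$, she goes to $g_k^b$, and the claim holds. Otherwise she continues to $r_{k+1}$.

If she reaches $r_{m+1}$, her assignment satisfies a term $D$, and no track $k$ shows $1-x_k$. She goes to $g_D$. Every link from a track to $g_D$ starts at a vertex $d_k^{1-x_k}$, so the claim holds again.

(b) Guard $k$ is at $c_k$ after time $8k$. If the runner has already left the road, he moves to $c_k^0$. Otherwise he knows $x_1,\ldots,x_{k-1}$ and her choice at $r_k$. He then sets $x_k=b$ by moving to $c_k^b$. For existential $x_k$, he takes the $b$ for which she is heading to $a_k^b$. For universal $x_k$, he follows a winning strategy of the universal player.

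He is at $c_k^b$ after time $8k+4$. He goes to $g_k^b$ if she has just chosen that gate, and to $d_k^b$ otherwise. Guards are at the vertices $d_k^b$ after time $8m+8$, when her gate is known. If it is $g_D$, the assignment falsifies a literal of $D$, and the guard of the first such variable goes to $g_D$. Every remaining guard $j$ goes to $g_{D_j}$. These gates are distinct, because for $D=D_j$ the selected guard is $j$.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:every}]
A shortest path guarantees delay at most $n|V|$, so we may assume $\theta<n|V|$. A depth-first minimax search over $\theta$ rounds then decides \textsc{Win} in polynomial space, as in \cite{Ism18}. In a simultaneous round, the search lets agent $i$ choose first.

For hardness, add to the arena a common sink $t$ and an edge $(g,t)$ for every gate $g$. The runner starts at $o$, and guard $k$ starts at $u_k$, hence with lag $-1$. Each gate $g$ also gets a helper, whose source is a new vertex of level $1$ with a single link to $g$. Let $\theta=8m+13$.

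The runner reaches her gate $g$ at time $8m+12$, and its helper enters $(g,t)$ at time $8m+11$. If $\varphi$ is true, Lemma \ref{lem:arena}(a) lets her ensure that nobody else has reached $g$ by time $8m+12$. Her delay is then $\theta$. If $\varphi$ is false, Lemma \ref{lem:arena}(b) makes a guard enter $(g,t)$ together with the helper. Whichever of the two queues second leaves at time $\theta$, so her delay exceeds $\theta$. In neither case is the runner involved in a tie.\qed
\end{proof}

Theorem \ref{th:every} cannot be extended to symmetric games for every rule, unless $\mathrm P=\mathrm{PSPACE}$. In such a game, an agent who wins all ties never waits on a shortest path. For the standard rules it does extend, with an asymptotically optimal gap.

\begin{theorem}\label{th:approx}
Fix one of the rules (RO), (RR), (RE), and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] In acyclic games, the value can be approximated within $(n+1)/2$ in polynomial time. Approximating it within $n/2-n^\varepsilon$ is PSPACE-hard, even in symmetric acyclic games, and \textsc{Win} is PSPACE-complete for these games.
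\item[(b)] On general digraphs, the value can be approximated within $n$ in polynomial time. Approximating it within $n-n^\varepsilon$ is PSPACE-hard, even in symmetric games.
\end{enumerate}
\end{theorem}

The reduction has two stages. The first is a race, in which the runner can be overtaken if and only if $\varphi$ is false. In the second, a few overtaking agents hold her back until nearly everybody has passed her, and this crowd then delays her again and again. Both stages use the following gadget.

\begin{definition}[Trap]
A trap of width $W$ has an entrance, a middle and an exit. For each $\delta\in\{0,\ldots,W-1\}$, a path of $\delta+1$ edges leads from the entrance to the middle. One edge leads from the middle to the exit.

In a \emph{chain} of traps, each exit but the last is the next entrance. An agent \emph{goes straight} if she always takes the path with $\delta=0$. A trap of width $2$ is \emph{narrow}, and its longer path is the \emph{detour}. Under (RE), the detour has priority at the middle.\qedef
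\end{definition}

\begin{lemma}\label{lem:trap}
Consider a chain of $L$ traps of width $W$ that agents enter only at its first entrance, under one of the standard rules.
\begin{enumerate}
\item[(a)] Let agents enter at distinct times. An agent who goes straight leaves before all who entered after her. If all who entered before her also go straight, she needs exactly $2L$ rounds.
\item[(b)] Let $W=2$, and let agents enter at distinct times. Suppose that agent $i$ takes every detour and that all who entered before him go straight. Suppose that agent $j>i$ enters one round after $i$, and that all later agents have indices above $j$. Then $i$ and $j$ each need exactly $3L$ rounds, whatever $j$ does. If all later agents take every detour, they also need $3L$ rounds.
\item[(c)] Let a group of $M$ agents, $1\leq M\leq W$, enter at distinct times in $[\tau-W,\tau-1]$, and let nobody else enter before time $\tau$. Put $\tau^\ast=\tau+L(M+1)$. The group can ensure that it leaves at times $\tau^\ast-M,\ldots,\tau^\ast-1$, and that nobody else leaves before time $\tau^\ast$.
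\end{enumerate}
\end{lemma}

\begin{proof}
We treat one trap. In each case the hypotheses hold again at its exit, so induction gives the result.

(a) Nobody waits before the middle, so she gets there before all later agents. If the earlier agents go straight, they get there before her and at distinct times, and she does not wait on the last edge.

(b) Let $i$ enter at time $\tau$. The earlier agents have left by time $\tau+1$. Agent $i$ reaches the middle at time $\tau+2$. Agent $j$ reaches it at time $\tau+2$ directly, or at time $\tau+3$ by the detour. Later agents reach it at time $\tau+3$ or later, with equality only by the direct edge. So any tie involving $i$ or $j$ is between an agent on the detour and an agent of higher index on the direct edge. All three rules favor the former. Hence $i$ leaves at time $\tau+3$ and $j$ at time $\tau+4$. If all later agents take the detour, they reach the middle at distinct times from $\tau+4$ on, and do not wait.

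(c) The member who enters at time $\tau-1-\delta$ takes the path of $\delta+1$ edges. All members reach the middle at time $\tau$, before anybody else. They leave at times $\tau+1,\ldots,\tau+M$, and all other agents leave at time $\tau+M+1$ or later.\qed
\end{proof}

A common source raises two difficulties: several guards could enter one track, and the runner could enter a track herself. The next network prevents the first by extra gates, and makes the second costly by long entry paths.

\begin{definition}[Race]
Let $F\geq1$, $K=F+1$, and $\lambda_k=K+m+2-k$. The network $R(\varphi,F)$ consists of the arena and:
\begin{itemize}
\item an edge $(s,s')$, and a chain of $K$ narrow traps from $s'$ to $o$;
\item for $1\leq k\leq m$, an \emph{entry path} of $1+\lambda_k$ edges from $o$ to $u_k$;
\item new gates $g_0,\ldots,g_m$ of level $8m+12$, with links $o\to g_k$ for $k\geq0$ and $u_k\to g_k$ for $k\geq1$;
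\item for every gate, old or new, one outgoing edge followed by its own chain of $K$ narrow traps, all these chains ending at a vertex $z$ of level $8m+13+2K$;
\item an edge $(z,z')$.
\end{itemize}
Under (RE), links from tracks have priority at every gate over the link from the road. Unspecified priorities are arbitrary.

At least $m+2+F$ agents start at $s$. Agents $1,\ldots,m$ are the \emph{guards}, agent $m+1$ is the \emph{pacer}, and agent $m+2$ is the runner. The others are \emph{followers}, and the first $F$ followers are \emph{scouts}.\qedef
\end{definition}

This network is acyclic, and its size does not depend on the number of followers. Agent $j$ reaches $s'$ at time $j$. Lags never decrease between $o$ and $z$.

\begin{lemma}\label{lem:race}
Under each standard rule:
\begin{enumerate}
\item[(a)] If $\varphi$ is true, the runner can ensure that she reaches $z'$ before all followers.
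\item[(b)] If $\varphi$ is false, the other agents can ensure that exactly the guards, the pacer and the scouts reach $z'$ before her.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The runner goes straight to $o$. By Lemma \ref{lem:trap}(a), all followers have positive lag at $o$. So at most $m+1$ agents pass $o$ before her, and none passes it with her. Form $m+1$ disjoint \emph{bundles} of paths out of $o$. Bundle $0$ is the link to $g_0$. For $k\geq1$, bundle $k$ consists of the link to $g_k$ and the entry path to $u_k$.

Suppose that no earlier agent has used bundle $k$. Then she takes $o\to g_k$. Every path from $o$ to $g_k$ starts in bundle $k$, so all other agents at $g_k$ have positive lag. Suppose instead that every bundle has been used. Then each was used by exactly one earlier agent, and nobody has entered $o\to r_1$. She takes this link and applies Lemma \ref{lem:arena}(a).

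In both cases she reaches a gate with lag $0$, strictly before anybody else. Going straight, she reaches $z$ with lag $0$, and hence before all followers.

(b) In the first chain, the guards go straight, while the pacer and the followers take every detour. By Lemma \ref{lem:trap}(a,b), whatever the runner does, guard $k$ reaches $o$ at absolute time $k+2K$, and every agent $j>m$ reaches it at absolute time $j+3K$. So the lags at $o$ are $-\lambda_k$ for guard $k$, $-1$ for the pacer, and $j$ for the $j$-th follower.

Guard $k$ takes his entry path. He reaches $u_k$ with lag $0$, one round after the runner's choice at $o$. The pacer goes to $g_0$. The scouts take $o\to g_1$, unless the runner took it, in which case they take $o\to g_2$. The remaining followers copy the runner's route, and so stay behind her. By default, guard $k$ goes through $c_k^0$ and $d_k^0$ to $g_{D_k}$. The runner's choice at $o$ determines the exceptions and a \emph{catcher}.
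\begin{enumerate}
\item She takes $o\to g_0$. The pacer is the catcher.
\item She takes $o\to g_k$ with $k\geq1$. Guard $k$ takes $u_k\to g_k$ and is the catcher.
\item She takes $o\to r_1$. The guards apply Lemma \ref{lem:arena}(b) with $\lambda=0$, and the one who reaches her gate is the catcher.
\item She takes an entry path. There is no catcher.
\end{enumerate}
After the gates, the catcher takes every detour. All other agents among the guards, the pacer and the scouts go straight.

The guards and the pacer use distinct gates, and the scouts use yet another one. In cases 1--3, the runner and those who copy her use the catcher's gate. In case 4, they have lag above $F$ from the end of the entry path on. They then reach any track vertex or gate after the guard, pacer or scouts who use it. By Lemma \ref{lem:trap}(a), all guards, the pacer and all scouts, except the catcher, therefore reach $z$ with lag at most $F$.

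In case 4, the runner reaches $z$ with lag above $K$. In case 1, the catcher reaches her gate one round before her. In cases 2 and 3, he reaches it with her and wins the tie. So in cases 1--3 she enters the chain one round after him. By Lemma \ref{lem:trap}(b), she reaches $z$ after him and with lag at least $K>F$. The edge $(z,z')$ preserves these strict orders.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:approx}]
\emph{Hardness for acyclic games.}
Take $R=R(\varphi,F)$ with $F=3m+7$ and $n=(4m+11)^{\lceil1/\varepsilon\rceil}$ agents. By adding dummy variables, we may assume $n/2-n^\varepsilon\geq1$. Let $T=n|V(R)|$ and $L=nT$. In every play, all agents reach $z'$ by time $T-1$.

Connect $z'$ to the common sink $t$ by $m+2$ parallel \emph{branches}. A branch consists of:
\begin{itemize}
\item an edge from $z'$ to a new vertex $v$;
\item two \emph{lanes} from $v$ to a new vertex $w$, each a path of $T$ edges followed by a chain of $T$ traps of width $T$;
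\item a \emph{final chain} of $L$ traps of width $T$ from $w$ to $t$.
\end{itemize}
The game is symmetric and acyclic, and has polynomial size.

Let $\varphi$ be true. By Lemma \ref{lem:race}(a), the runner can reach $z'$ behind at most $m+1$ agents. She picks a branch that none of them has entered, and follows a shortest path through it. Any other agent in this branch reaches each vertex of her path later than she does. So she never waits, and her value is at most $\theta:=4T+2L$.

Let $\varphi$ be false. By Lemma \ref{lem:race}(b), exactly $m+1+F=4(m+2)$ agents can be made to reach $z'$ before her. They spread out, two per lane. Let $\tau_0$ be the time at which the runner reaches the vertex $v$ of her branch, so that $3\leq\tau_0\leq T$. Nobody reaches the first trap of a lane before time $T+1$. By then, her lane and $\tau_0$ are known.

The pair in her lane enters its chain at distinct times in $[T+1,\tau_0+T-1]$, and applies Lemma \ref{lem:trap}(c) with $\tau=\tau_0+T$. Nobody else will use this lane. So this pair and the runner reach $w$ no earlier than time $\tau_0+4T-2\geq4T+1$.

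The $n-4m-9$ agents behind her follow her to $v$ and take the other lane. They go straight, and so does the pair in that lane. These $M=n-4m-7$ agents pass $v$ at distinct times in $[1,T]$, and so reach $w$ at distinct times in $[3T+1,4T]$. They apply Lemma \ref{lem:trap}(c) to the final chain, with $\tau=4T+1$. The runner's value thus exceeds $L(M+1)$, and
$$\frac{L(M+1)}{\theta}=\frac{n(n-4m-6)}{2n+4}>\frac n2-2m-4\geq\frac n2-n^\varepsilon .$$
This proves hardness of approximation, and hardness of \textsc{Win} with threshold $\theta$.

\emph{Hardness for general digraphs.}
In each trap of the final chains, contract the direct edge. The entrance now carries cycles of lengths $1,\ldots,T-1$ and an edge to the exit. If $\varphi$ is true, the same strategy gives delay at most $4T+L$.

If $\varphi$ is false, the group member who arrives at time $\tau-1-\delta$ takes the cycle of length $\delta$, or none if $\delta=0$. The whole group enters the edge to the exit at time $\tau-1$ and leaves it at times $\tau,\ldots,\tau+M-1$. All other agents leave later. The induction of Lemma \ref{lem:trap}(c) thus holds with $M$ rounds per trap, and the gap is at least
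$$\frac{LM}{4T+L}=\frac{n(n-4m-7)}{n+4}>n-4m-11\geq n-n^\varepsilon .$$

\emph{Algorithms.}
If $d$ is the distance from $s_i$ to $s_i^\ast$, then $d\leq\val_i\leq nd$. This gives factor $n$.

Now let $G$ be acyclic. We claim that agent $i$ waits at most $n-1$ rounds in total on two consecutive edges $e,e'$ of her path. If she waits $a$ rounds on $e$, then at least $a$ other agents use $e$. Nobody visits a vertex twice, so at most $n-1-a$ agents enter $e'$ other than from $e$. Edge $e$ delivers at most one agent per round, and $e'$ releases one per round when non-empty. Hence the queue of $e'$ never holds more than $1+(n-1-a)$ agents, which proves the claim.

Let $p$ be the number of agents with source $s_i$ and index below $i$. For an edge $e$ out of $s_i$, let $d(e)$ be the distance from its head to $s_i^\ast$. We choose a first edge and a lower bound $\Lambda\leq\val_i$ as follows.
\begin{itemize}
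\item Under (RO) and (RE), she picks $e$ with least $d(e)$, and $\Lambda=p+1+d(e)$. This is a lower bound because, against any given strategy, the $p$ agents may all choose her first edge.
\item Under (RR), she sees their choices and picks $e$ to minimize her queue position plus $d(e)$. Let $\Lambda$ be the largest minimum they can force. It is the largest integer with $\sum_e\max\{0,\Lambda-1-d(e)\}\leq p$, so it is computable in polynomial time.
\end{itemize}
In both cases, her time on $e$ plus $d(e)$ is at most $\Lambda$, so $d(e)\leq\Lambda-1$. She continues on a shortest path. By the claim, her delay is at most
$$\Lambda+\lceil d(e)/2\rceil(n-1)\leq\Lambda(n+1)/2,$$
and the algorithm outputs the right-hand side.\qed
\end{proof}

\section{Hardness of Subgame Perfect Equilibrium}

The adversaries above lose time in order to hurt the runner. We now make this behavior rational, without giving them sinks of their own.

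\begin{theorem}\label{th:worst}
Under (RO), (RR) and (RE), \textsc{Worst} is PSPACE-complete for acyclic games with a common sink. Hardness holds for games that have an SPE.
\end{theorem}

\begin{theorem}\label{th:exist}
For acyclic games, \textsc{Exist} is PSPACE-complete under (RO) when all agents share a sink, and under (RE) when all agents but one share a sink.
\end{theorem}

We begin with membership.

\begin{lemma}\label{lem:member}
Under the standard rules, \textsc{Worst} and \textsc{Exist} for acyclic games are in PSPACE.
\end{lemma}

\begin{proof}
The game tree has polynomial depth; under (RR), each turn is a node. Let $S(H)$ be the set of delay vectors of the SPEs of the subgame at node $H$. At a leaf it is a known singleton. At any other node, $c\in S(H)$ if and only if $S$ is non-empty at every child and some joint choice $\alpha$ satisfies two conditions:
\begin{itemize}
\item $c\in S(H\alpha)$;
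\item for every agent $j$ and every $\alpha'\neq\alpha$ that differs from $\alpha$ only in $j$'s choice, some $c'\in S(H\alpha')$ has $c'_j\geq c_j$.
\end{itemize}
Indeed, equilibria at distinct children can be chosen independently, and in a finite game it suffices to exclude one-step deviations. Delay vectors and joint choices have polynomial length, so this recursion can be evaluated depth-first in polynomial space. Both problems are decided by testing all vectors at the root.\qed
\end{proof}

In the next game, long queues before the sink absorb any time lost in the race. Only the last racer can be penalized, and an indifferent referee decides whether this happens. The referee will provide an equilibrium in every subgame.

\begin{definition}[Refereed race]
The game $\Gamma_\varphi$ contains $R=R(\varphi,1)$ with $m+3$ \emph{racers}: the guards, the pacer, the runner and one follower. The runner's source is moved to a new vertex $x$ with an edge $(x,s)$. The follower's source is moved to the start of a new path of two edges to $s$. Let $T=(m+3)(|V(R)|+2)$ and $B=2T$. All agents have sink $t$. We add:
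\begin{itemize}
\item a path of $T$ edges from $z'$ to a new vertex $z''$;
\item $m+3$ \emph{outlets} $y_h$, with edges $(z'',y_h)$ and $(y_h,t)$, and $B$ \emph{ballast} agents starting at each outlet;
\item a \emph{referee}, who follows a new path of $T$ edges and then either \emph{joins}, by an edge to $y_1$, or \emph{abstains}, by a new path of $T+1$ edges to $t$.\qedef
\end{itemize}
\end{definition}

Racer $j$ still reaches $s'$ at time $j$, so Lemma \ref{lem:race} applies. In every play, the racers reach $z'$ before time $T$, the referee chooses at time $T$, and the racers reach $z''$ at distinct times in $[T+1,2T-1]$. The ballast leaves each edge $(y_h,t)$ at times $1,\ldots,B$. So the $j$-th other agent to use an outlet has delay exactly $B+j$. In particular, the referee always has delay $B+1$, and no racer can do better.

A racer at $z''$ is \emph{greedy} if she picks an outlet that the fewest racers and referee have chosen so far. This choice is optimal whatever happens later.

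\begin{lemma}\label{lem:referee}
Under each standard rule:
\begin{enumerate}
\item[(a)] $\Gamma_\varphi$ has an SPE, and so does $\Gamma_\varphi$ without the runner.
\item[(b)] If $\varphi$ is true, the runner can guarantee delay $B+1$.
\item[(c)] If $\varphi$ is false, some SPE gives her delay $B+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bm\sigma^\circ$ be any profile in which the referee always abstains and the racers are always greedy at $z''$. Once the referee has chosen, only choices at $z''$ remain, and they are optimal. From any earlier history, every racer finds an unused outlet and gets the least possible delay $B+1$. So $\bm\sigma^\circ$ is an SPE. The same argument applies without the runner.

(b) By Lemma \ref{lem:race}(a), she can reach $z''$ behind at most $m+1$ racers. Together with the referee they use at most $m+2$ outlets, so one is unused.

(c) Call a history \emph{faithful} if, inside $R$, the racers other than the runner have so far followed the strategies of Lemma \ref{lem:race}(b). Modify $\bm\sigma^\circ$ at faithful histories only: these racers keep following those strategies inside $R$, and the referee joins.

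An unfaithful history has only unfaithful extensions, so the new profile is an equilibrium there by (a). It is also one after the referee's choice, since racers are greedy. Consider a faithful history before that choice. Whatever the runner does from there, the other $m+2$ racers precede her and the referee joins. Each of these $m+3$ agents takes a different outlet and gets delay $B+1$, so none can gain. The runner gets $B+2$ with every strategy, so she cannot gain either.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:worst}]
By Lemma \ref{lem:referee}, $\Gamma_\varphi$ has an SPE, and the runner's delay is at most $B+1$ in every SPE if and only if $\varphi$ is true. Membership is Lemma \ref{lem:member}.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:exist}]
Membership is Lemma \ref{lem:member}. For hardness, we add to $\Gamma_\varphi$ an acyclic \emph{side network} that meets it only in $x$ and $t$. At time $0$, the runner chooses between \emph{In}, the edge $(x,s)$, and \emph{Out}, an edge into the side network. Simultaneously, a new agent, the \emph{rival}, chooses between two edges \emph{Left} and \emph{Right} of the side network. Nobody else has a choice at time $0$. From then on the two networks share no edge and no agent. So an SPE of each part, played side by side, gives an SPE of the subgame.

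Given the choices at time $0$, call a delay \emph{forced} if the agent can guarantee it and no play gives a smaller one. We will construct side networks with three properties.
\begin{enumerate}[leftmargin=10mm]
\item[(S1)] After any choices at time $0$, the game in the side network has an SPE.
\item[(S2)] After Out, the runner has forced delay $B$ against Left and $B+2$ against Right.
\item[(S3)] The rival has a forced delay in all four cases. Left is strictly better against In, and Right is strictly better against Out.
\end{enumerate}

Let $\varphi$ be true. At (In, Left), the runner gains by switching to Out, since $B<B+1$. At (Out, Right), she gains by switching to In, by Lemma \ref{lem:referee}(b). At (Out, Left) and (In, Right), the rival gains by switching. So there is no SPE.

Let $\varphi$ be false. Choose an SPE in each of the four subgames, by (S1) and Lemma \ref{lem:referee}, using part (c) after (In, Right). At time $0$, play (Out, Right). The runner gets $B+2$ with either choice, and the rival prefers Right. This is an SPE.

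So an SPE exists if and only if $\varphi$ is false. Since PSPACE is closed under complement, it remains to construct the side networks.

\emph{Rule (RO).}
All agents have sink $t$. Out is the first edge of a path $x=p_0,p_1,\ldots,p_{B-1}=t$. The rival has a new source. Left starts a path of $B+1$ edges to $t$, and Right starts a path of three edges to $p_2$. Agents $A_1$, $A_2$, $A_3$ start on new paths of $1$, $2$, $5$ edges, which end at $p_1$, $p_1$, $p_3$ respectively. These three have priority over the rival $Y$, who has priority over the runner $X$.

There are no choices after time $0$, which gives (S1). The table lists the first arrivals at $p_2,p_3,p_4$, with their times.
$$
\begin{array}{l|l|l|l}
 &\ p_2&\ p_3&\ p_4\\ \hline
\text{Out, Left}&\ A_1{:}2,\ X{:}3,\ A_2{:}4\ &\ A_1{:}3,\ X{:}4,\ A_2{:}5&\ A_1{:}4,\ X{:}5\\
\text{Out, Right }&\ A_1{:}2,\ X{:}3,\ A_2{:}4&\ A_1{:}3,\ Y{:}4,\ X{:}5,\ A_2{:}6\ &\ A_1{:}4,\ Y{:}5,\ A_3{:}6,\ X{:}7\\
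\text{In, Right}&\ A_1{:}2,\ A_2{:}3&\ A_1{:}3,\ A_2{:}4,\ Y{:}5&\ A_1{:}4,\ A_2{:}5,\ A_3{:}6,\ Y{:}7
\end{array}
$$
From $p_4$, the sink is reached in $B-5$ rounds without waiting. This gives (S2). The rival gets $B+1$ from Left. From Right he gets $B$ against Out and $B+2$ against In. This gives (S3).

\emph{Rule (RE).}
Out is the first edge of a path $x=p_0,p_1,\ldots,p_B=t$. The rival has a new source $q$ and a new sink $q^\ast$; all other agents have sink $t$. Left is the edge $(q,p_1)$, and Right starts a path of three edges to $p_3$. Add a vertex $q'$, edges $(p_2,q')$, $(q',q^\ast)$ and $(p_4,q^\ast)$, and a path of $2B$ edges from $q^\ast$ to $t$.

Agent $A_1$ starts on a new path of four edges to $q'$, and agent $A_2$ on a new path of six edges to $p_5$. Neither ever has a choice. At $p_1$, the edge from $x$ has priority. At $p_3$, $q'$ and $p_5$, priority goes to the path of Right, of $A_1$ and of $A_2$, respectively.

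With Right, the rival wins any tie at $p_3$ and has forced delay $5$. With Left against In, he passes $q'$ at time $3$, before $A_1$, and has forced delay $4$. With Left against Out, he loses the tie at $p_1$ and reaches $p_2$ at time $3$. Through $p_4$ he needs at least three more rounds. Through $q'$ he loses a tie to $A_1$ and needs exactly three. So his forced delay is $6$, and (S3) holds.

Suppose the runner stays on the path $p_0,\ldots,p_B$. Against Left she never waits, and has delay $B$. Against Right she loses the tie at $p_3$, reaches $p_5$ at time $6$, and loses a second tie to $A_2$; her delay is $B+2$. Neither number depends on the rival's later choices. Leaving the path leads through $q^\ast$ and costs more than $2B$. This gives (S2).

It also shows that staying on the path is optimal for her in every subgame, whatever the rival does. Fix this strategy. The rival is then the only agent with choices, and backward induction gives (S1).\qed
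\end{proof}

\section{Conclusion}

Edge priorities make best responses to fixed paths easy, but no tie-breaking rule makes it easy to guarantee a delay against adaptive agents. Under the three standard rules this remains true in symmetric acyclic games. Unless $\mathrm P=\mathrm{PSPACE}$, the approximation factors obtained from shortest paths are then optimal up to lower-order terms. Under edge priorities, one agent with a different sink already turns SPE existence on acyclic networks from a certainty into a PSPACE-complete problem.

Our equilibrium reductions use several sources, and we do not know the complexity of \textsc{Worst} in symmetric games, or of \textsc{Exist} in symmetric games under (RO). We also leave open the complexity of finding one SPE outcome under (RR) with a common sink, and that of \textsc{Win} on series-parallel networks.

\end{document}
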